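\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,cite,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{\bf A Short Stability Proof for Self-Tuning Control of Cooperative Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aghili's self-tuning controller for two manipulators holding a rigid object estimates their relative orientation from an eigenvector and their relative position by recursive least squares. We give a short, self-contained proof of its stability and convergence. When written for the error quaternion, the eigenvector equation has the same form and the same Gram matrix as the least-squares normal equation. One eigenvalue bound therefore controls both estimators, and one invariant ellipsoid controls the tracking error. As in the original analysis, the measurements are noise-free, the dynamics are known, the commanded velocity and acceleration are bounded, and singularities are avoided. The errors converge exponentially if $i)$ the direction of the angular velocity keeps changing, in the uniform sense of persistent excitation, and $ii)$ the initial parameter error is below an explicit threshold, which depends on a bound for the initial tracking error. The original threshold is recovered. An example shows that the uniformity in $i)$ cannot simply be omitted.
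\end{abstract}

%------------------------------------------------------
\section{Introduction}
%------------------------------------------------------
Two manipulators that grasp the same payload form a closed kinematic chain. Dividing the load between them requires the pose of one gripper relative to the other, and this pose changes with every new grasp. It is therefore attractive to identify it from the joint sensors during the task. The estimator and the controller then form a loop: the controller acts on inaccurate parameters, while the estimator learns from the motion that the controller produces.

Hybrid position/force control \cite{Hayati}, impedance control \cite{Bonitz} and adaptation to unknown dynamics \cite{Hu} are the classical approaches to cooperative manipulation. Uncertain grasp kinematics were studied for planar tasks by Erhart and Hirche \cite{Erhart}, and together with uncertain dynamics by Ren {\em et al.} \cite{Ren}. Decentralized identification is treated in \cite{Fan}. The scheme considered here is due to Aghili \cite{Aghili13,Aghili22}. It estimates the rotation first and the translation second, as is customary in hand-eye calibration \cite{Horaud}. The first stage solves Wahba's problem \cite{Wahba} by a recursive form of Davenport's eigenvector method \cite{Davenport,BarItzhack}. The second stage is least squares with forgetting, whose exponential convergence for exact data was proved by Johnstone {\em et al.} \cite{Johnstone} and extended to vector outputs in \cite{Bruggemann}.

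The main result of \cite{Aghili22} is that the combined system is stable and convergent for bounded commands, an angular velocity of changing direction, and a small initial parameter error. Aghili's is the only proof of which we are aware. It gives a separate excitation argument for each estimator, appeals to the convergence theory of least squares, expands and bounds the model mismatch term by term, and then integrates a differential inequality to validate its domain of analysis. The bound $\norm{\tilde{\bm\theta}(t)}\le\alpha\norm{\tilde{\bm\theta}(0)}$ on the parameter error is not derived there. Neither is the effect of the initial quaternion on the first estimator, or that of the orientation error on the second.

This paper proves the result, for the same algorithm and the same noise-free, nonsingular model, from the observation that both estimation errors solve linear equations built on one $3\times3$ matrix; see \eqref{eq:normal1} and \eqref{eq:normal2}. These two equations give convergence and the constant $\alpha$ at once, and they account for both effects just mentioned. The mean value theorem replaces the expansion of the mismatch, and a sign check on an ellipsoid gives the admissible initial error. No convergence theorem for estimators is invoked. We read the changing direction as uniform persistent excitation, which is the requirement stated in the proof of \cite[Proposition~2]{Aghili22}. Appendix~B, which the proof does not need, shows that the result is false for a merely qualitative change of direction.

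The individual tools are known. Writing vector-observation errors as a quadratic form in the error quaternion is familiar in attitude control \cite{Tayebi}, and our use of the eigenvector equation is the usual one for a rank-one modification \cite{Golub}. The information form of least squares \cite{Johnstone} and the Lyapunov treatment of a perturbed linear system \cite{Khalil} are standard. The contribution is their combination into a short and complete argument.

%------------------------------------------------------
\section{Self-Tuning Control under Kinematic Uncertainty}
%------------------------------------------------------
\subsection{Recursive Parameter Estimation}

Norms are Euclidean or spectral. A unit quaternion $\bm\xi=[\bm\xi_v^T\;\xi_o]^T$ represents the rotation
\[
\bm A(\bm\xi)=\bm I+2\xi_o[\bm\xi_v\times]+2[\bm\xi_v\times]^2 ,
\]
and the quaternion product $\otimes$ corresponds to the product of rotations. For every $\bm w\in\mathbb R^3$,
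\begin{equation}\label{eq:rot}
\bm w^T\bm A(\bm\xi)\bm w=\norm{\bm w}^2-2\norm{\bm w\times\bm\xi_v}^2,
\quad\mbox{so}\quad
\norm{\bm A(\bm\xi)\bm w-\bm w}=2\norm{\bm w\times\bm\xi_v}.
\end{equation}
The unknown parameter is $\bm\theta=[\bm\rho^T\;\bm\eta^T]^T$, where the vector $\bm\rho$ and the unit quaternion $\bm\eta$ describe the relative pose of the two end-effectors. Since the object is rigid, their velocities in the respective tool frames satisfy
\begin{equation}\label{eq:kin}
\bm\omega_2=\bm A(\bm\eta)\bm\omega_1,\qquad
\bm v_2=\bm A(\bm\eta)\bm v_1+\bm\omega_2\times\bm\rho .
\end{equation}
These velocities are measured exactly at the times $t_k=kh$, $k\ge1$. Put $\bm W_k=[\bm\omega_{2_k}\times]$, and let $\varrho=e^{-\mu h}$, with $\mu>0$, be the forgetting factor.

The orientation estimate $\hat{\bm\eta}_k$ is any unit eigenvector for the largest eigenvalue of
\begin{equation}\label{eq:Gamma}
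\bm\Gamma_k=\varrho\bm\Gamma_{k-1}+\bm\Omega_k,\qquad
\bm\Gamma_0=\hat{\bm\eta}_0\hat{\bm\eta}_0^T .
\end{equation}
Here $\bm\Omega_k$ is the symmetric $4\times4$ matrix such that $\bm\xi^T\bm\Omega_k\bm\xi=\bm\omega_{2_k}^T\bm A(\bm\xi)\bm\omega_{1_k}$ for all unit $\bm\xi$. The displacement estimate starts from $\hat{\bm\rho}_0$ and a symmetric $\bm P_0>0$, and obeys\footnote{In \cite{Aghili22} the result of the $k$th update is labeled $\hat{\bm\rho}_{k+1}$. Passing it to the controller one sample later changes only the constants in \eqref{eq:alpha}.}
\begin{equation}\label{eq:rls}
\begin{split}
\hat{\bm\rho}_k&=\hat{\bm\rho}_{k-1}+\bm K_k\big(\bm v_{2_k}-\bm A(\hat{\bm\eta}_k)\bm v_{1_k}-\bm W_k\hat{\bm\rho}_{k-1}\big),\\
\bm K_k&=\bm P_{k-1}\bm W_k^T(\varrho\bm I+\bm W_k\bm P_{k-1}\bm W_k^T)^{-1},\\
\bm P_k&=(\bm I-\bm K_k\bm W_k)\bm P_{k-1}/\varrho .
\end{split}
\end{equation}

A tilde denotes the true value minus its estimate. Let $\bm\delta_k=\hat{\bm\eta}_k\otimes\bm\eta^{-1}=[\bm\epsilon_k^T\;c_k]^T$ be the error quaternion. Nothing in the algorithm depends on the sign of $\hat{\bm\eta}_k$, so we take $c_k\ge0$. Then $\norm{\bm\epsilon_k}^2=1-c_k^2$ and $\norm{\tilde{\bm\eta}_k}^2=2(1-c_k)$ give
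\begin{equation}\label{eq:equiv}
\norm{\bm\epsilon_k}\le\norm{\tilde{\bm\eta}_k}\le\sqrt2\,\norm{\bm\epsilon_k}.
\end{equation}
Both estimators will be analyzed through
\[
\bm S_k=\sum_{i=1}^k\varrho^{-i}\bm W_i^T\bm W_i,
\qquad m_k=1+\lambda_{\min}(\bm S_k).
\]

\begin{proposition}\label{prop:eta}
For every $k\ge0$, we have $\norm{\bm\epsilon_k}\le2\norm{\bm\epsilon_0}/m_k$.
\end{proposition}
{\sc Proof:} Make the orthogonal change of coordinates $\bm\xi\mapsto\bm\xi\otimes\bm\eta^{-1}=[\bm\epsilon^T\;c]^T$ in $\mathbb R^4$. For unit $\bm\xi$, equations \eqref{eq:kin} and \eqref{eq:rot} give
\[
\bm\xi^T\bm\Omega_i\bm\xi
=\bm\omega_{2_i}^T\bm A(\bm\xi\otimes\bm\eta^{-1})\bm\omega_{2_i}
=\norm{\bm\omega_{2_i}}^2-2\norm{\bm W_i\bm\epsilon}^2 .
\]
Up to an added multiple of the identity, $\varrho^{-k}\bm\Gamma_k$ therefore becomes
\begin{equation}\label{eq:B}
\bm\delta_0\bm\delta_0^T-\begin{bmatrix}2\bm S_k&\bm0\\\bm0&0\end{bmatrix}.
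\end{equation}
Thus $\bm\delta_k$ is an eigenvector of \eqref{eq:B} for its largest eigenvalue $\lambda$. The first three rows of the eigenvector equation read
\begin{equation}\label{eq:normal1}
(\lambda\bm I+2\bm S_k)\,\bm\epsilon_k=(\bm\delta_0^T\bm\delta_k)\,\bm\epsilon_0 .
\end{equation}
Now $\lambda$ is at least the last diagonal entry of \eqref{eq:B}, which is $1-\norm{\bm\epsilon_0}^2$. Hence $(m_k-\norm{\bm\epsilon_0}^2)\norm{\bm\epsilon_k}\le\norm{\bm\epsilon_0}$. The claim follows because $\norm{\bm\epsilon_0}^2\norm{\bm\epsilon_k}\le\norm{\bm\epsilon_0}$. \hfill$\Box$

\begin{proposition}\label{prop:theta}
If $\norm{\bm v_{1_i}}\le b$ and $\norm{\bm\omega_{1_i}}\le b$ for $1\le i\le k$, then
\[
\norm{\tilde{\bm\theta}_k}\le Cs_k\norm{\tilde{\bm\theta}_0},
\qquad s_k=\frac1{m_k}\sum_{i=0}^k\frac{\varrho^{-i}}{m_i},
\]
where $C=3+\max(1,\norm{\bm P_0})\max(\norm{\bm P_0^{-1}},4b^2)$.
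\end{proposition}
{\sc Proof:} Put $\bm d_i=(\bm A(\hat{\bm\eta}_i)-\bm A(\bm\eta))\bm v_{1_i}$. The normal equation of \eqref{eq:rls}, verified in Appendix~A, is
\begin{equation}\label{eq:normal2}
(\bm P_0^{-1}+\bm S_k)\,\tilde{\bm\rho}_k
=\bm P_0^{-1}\tilde{\bm\rho}_0+\sum_{i=1}^k\varrho^{-i}\bm W_i^T\bm d_i .
\end{equation}
The eigenvalues of the matrix on the left are at least $m_k/\max(1,\norm{\bm P_0})$. By \eqref{eq:rot}, \eqref{eq:equiv} and Proposition~\ref{prop:eta},
\[
\norm{\bm W_i^T\bm d_i}\le2b^2\norm{\bm\epsilon_i}\le4b^2\norm{\tilde{\bm\theta}_0}/m_i .
\]
Hence $\norm{\tilde{\bm\rho}_k}\le(C-3)s_k\norm{\tilde{\bm\theta}_0}$. It remains to add $\norm{\tilde{\bm\eta}_k}\le2\sqrt2\norm{\bm\epsilon_0}/m_k\le3s_k\norm{\tilde{\bm\theta}_0}$. \hfill$\Box$

\medskip
No excitation has been assumed so far. The angular velocity is {\em persistently exciting} if, for some integer $p\ge2$ and some $0<\beta\le1$,
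\begin{equation}\label{eq:pe}
\sum_{i=k-p+1}^{k}\norm{\bm\omega_{2_i}\times\bm n}^2\ge\beta
\qquad\mbox{for all unit $\bm n$ and all $k\ge p$.}
\end{equation}
The sum vanishes only if every sample in the window is parallel to $\bm n$. Its minimum over the unit sphere is therefore positive exactly when the axis of rotation changes within the window, and \eqref{eq:pe} asks for the same margin in all windows.

Condition \eqref{eq:pe} gives $m_k\ge\beta\varrho^{p-k}$. For $k\ge p$, keep only the last $p$ terms of $\bm S_k$; for $k<p$, use $m_k\ge1$. Since $(k+1)\varrho^k\le\sum_{i\ge0}\varrho^i$, Proposition~\ref{prop:theta} becomes
\begin{equation}\label{eq:alpha}
\norm{\tilde{\bm\theta}_k}\le\frac{C(k+1)\varrho^k}{\beta^2\varrho^{2p}}\norm{\tilde{\bm\theta}_0}
\le\alpha\norm{\tilde{\bm\theta}_0},
\qquad
\alpha=\frac{C}{(1-\varrho)\beta^2\varrho^{2p}} .
\end{equation}
This bound uses only the samples up to time $t_k$.

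\subsection{Stability of the Coordination Control}

Let $\bm x$ be the pose coordinates of the object, and let $\bm u$ stack the task-space inputs of the manipulators. The closed chain is modeled in \cite{Aghili22} by
\begin{equation}\label{eq:plant}
\bar{\bm M}(\bm\theta)\ddot{\bm x}+\bar{\bm h}(\bm\theta)=\bm N(\bm\theta)\bm u,
\end{equation}
where the dependence on $\bm x$ and $\dot{\bm x}$ is suppressed, $\bm A=\bm A(\bm\eta)$, and
\begin{align*}
\bar{\bm M}&=\bm M_o+(\bm M_1+\bm T^T\bm M_2\bm L_2\bm T\bm L_1^{-1})\bm\Lambda,
&\bm N&=[\,\bm I\;\;\bm T^T\,],\\
\bar{\bm h}&=\bm h_o+\bm h_1+\bm T^T(\bm h_2+\bm M_2\bm D\bm\Lambda\dot{\bm x}),
&\bm T&=\begin{bmatrix}\bm A^T&\bm A^T[\bm\rho\times]\\\bm0&\bm A^T\end{bmatrix}.
\end{align*}
The known inertias of the object and the arms are $\bm M_o$ and $\bm M_j$, and their velocity and gravity terms are $\bm h_o$ and $\bm h_j$. The matrix $\bm L_j$ converts end-effector velocities into coordinate rates, and $\bm D$ is the time derivative of $\bm L_2\bm T\bm L_1^{-1}$ with $\bm T$ fixed. The matrix $\bm\Lambda$ is constant, with $[\bm v_1^T\;\bm\omega_1^T]^T=\bm L_1^{-1}\bm\Lambda\dot{\bm x}$.

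As in \cite{Aghili22}, the system operates away from singularities, where the usual manipulator bounds hold. Precisely, we assume throughout that all terms are smooth in $(\bm x,\dot{\bm x})$ and that, uniformly in $\bm x$,
\begin{equation}\label{eq:model}
\begin{gathered}
\bm M_o,\ \bm M_j,\ \bm L_j,\ \bm L_j^{-1},\ \bar{\bm M}(\bm\theta)^{-1}=O(1),\\
\dot{\bm L}_j=O(1+\norm{\dot{\bm x}}),\qquad
\bm h_o,\ \bm h_j=O(1+\norm{\dot{\bm x}}^2).
\end{gathered}
\end{equation}
The reference $\bm x_d$ is continuously differentiable, has piecewise continuous acceleration, and satisfies
\begin{equation}\label{eq:commands}
\norm{\dot{\bm x}_d}\le c_v,\qquad\norm{\ddot{\bm x}_d}\le c_a .
\end{equation}

Put $\bm e=\bm x-\bm x_d$, $\bm z=[\bm e^T\;\dot{\bm e}^T]^T$ and $\bm G=[\bm G_p\;\bm G_d]$, with symmetric gains $\bm G_p,\bm G_d>0$. Let $\bm N^+=\bm N^T(\bm N\bm N^T)^{-1}$, and hold $\hat{\bm\theta}(t)=\hat{\bm\theta}_k$ on $[t_k,t_{k+1})$. The minimum-norm inverse dynamics law is
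\begin{equation}\label{eq:control}
\bm u=\bm U(\hat{\bm\theta}),\qquad
\bm U(\bm\vartheta)=\bm N^+(\bm\vartheta)\big[\bar{\bm M}(\bm\vartheta)(\ddot{\bm x}_d-\bm G\bm z)+\bar{\bm h}(\bm\vartheta)\big].
\end{equation}
Since $\bm T$ is a polynomial in $\bm\vartheta$ and $\bm N\bm N^T=\bm I+\bm T^T\bm T\ge\bm I$, the matrix $\bm N^+$ is smooth on all of $\mathbb R^7$. In particular, no estimate makes the controller singular. Subtracting $\bm N(\bm\theta)\bm U(\bm\theta)$ from both sides of \eqref{eq:plant} gives $\dot{\bm z}=\bm F\bm z+\bm g$, where
\[
\bm F=\begin{bmatrix}\bm0&\bm I\\-\bm G_p&-\bm G_d\end{bmatrix},\qquad
\bm g=\begin{bmatrix}\bm0\\\bar{\bm M}(\bm\theta)^{-1}\bm N(\bm\theta)\big(\bm U(\hat{\bm\theta})-\bm U(\bm\theta)\big)\end{bmatrix}.
\]
By \eqref{eq:model} and \eqref{eq:commands}, the bracket in \eqref{eq:control} is a polynomial in $\bm\vartheta$ of fixed degree whose coefficients are $O(1+\norm{\bm z}^2)$. Hence $\partial\bm U/\partial\bm\vartheta=O(1+\norm{\bm z}^2)$ on any ball $\norm{\bm\vartheta-\bm\theta}\le r_\theta$. By the mean value theorem, there are $\kappa_0,\kappa_1,\kappa_2>0$ such that
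\begin{equation}\label{eq:g}
\norm{\bm g}\le\kappa(\norm{\bm z})\norm{\tilde{\bm\theta}}
\quad\mbox{if}\quad\norm{\tilde{\bm\theta}}\le r_\theta,
\qquad\kappa(r)=\kappa_0+\kappa_1r+\kappa_2r^2 .
\end{equation}
Any constants satisfying \eqref{eq:g} may be used below.

Every eigenvalue $s$ of $\bm F$ solves $s^2+(\bm y^*\bm G_d\bm y)s+\bm y^*\bm G_p\bm y=0$ for some complex unit vector $\bm y$, so $\bm F$ is Hurwitz. Let $\bm X>0$ solve $\bm X\bm F+\bm F^T\bm X=-\bm I$. Denote its smallest and largest eigenvalues by $\underline\lambda$ and $\overline\lambda$, and put $\gamma=\overline\lambda/\underline\lambda$ and $V=\bm z^T\bm X\bm z$. Choose radii $r_z,r_\theta>0$ such that
\begin{equation}\label{eq:radii}
2\overline\lambda\,r_\theta\Big(\frac{\sqrt\gamma\,\kappa_0}{r_z}+\kappa_1+\kappa_2r_z\Big)<1 .
\end{equation}
This is possible for every $r_z$, since \eqref{eq:g} remains valid when $r_\theta$ is decreased.

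\begin{proposition}\label{prop:z}
Assume \eqref{eq:commands} and \eqref{eq:radii}. If $\norm{\bm z(0)}\le r_z/\sqrt\gamma$ and $\norm{\tilde{\bm\theta}}\le r_\theta$ on $[0,t_k)$, then the solution exists on $[0,t_k]$. There it satisfies $\norm{\bm z}\le r_z$ and
\begin{equation}\label{eq:V}
\dot V\le-\frac{V}{2\overline\lambda}+2\overline\lambda^2\kappa(r_z)^2\norm{\tilde{\bm\theta}}^2
\qquad(t<t_k),
\end{equation}
where $\dot V$ is the right derivative.
\end{proposition}
{\sc Proof:} By \eqref{eq:g},
\begin{equation}\label{eq:dV}
\dot V\le-\norm{\bm z}^2+2\overline\lambda\norm{\bm z}\,\kappa(\norm{\bm z})\norm{\tilde{\bm\theta}} .
\end{equation}
The ellipsoid $V\le\underline\lambda r_z^2$ contains $\bm z(0)$. On its boundary we have $r_z/\sqrt\gamma\le\norm{\bm z}\le r_z$, so \eqref{eq:radii} makes the right side of \eqref{eq:dV} negative. The solution thus stays in the ellipsoid, where $\norm{\bm z}\le r_z$, and hence continues up to $t_k$. Applying $2ab\le a^2/2+2b^2$ to \eqref{eq:dV}, with $a=\norm{\bm z}$, gives \eqref{eq:V}. \hfill$\Box$

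\medskip
The estimator and the controller can now be joined. Let $\alpha$ be given by \eqref{eq:alpha} with $b=(c_v+r_z)\sup\norm{\bm L_1^{-1}\bm\Lambda}$.

\begin{theorem}\label{thm:main}
Consider the plant \eqref{eq:plant}, \eqref{eq:model} with the controller \eqref{eq:control} and the noise-free estimators \eqref{eq:Gamma}, \eqref{eq:rls}. Suppose that
\begin{enumerate}
\item the angular velocity satisfies \eqref{eq:pe} for as long as the solution exists;
\item the commands satisfy \eqref{eq:commands};
\item $\alpha\norm{\tilde{\bm\theta}(0)}\le r_\theta$ and $\norm{\bm z(0)}\le r_z/\sqrt\gamma$, with radii satisfying \eqref{eq:radii}.
\end{enumerate}
Then the solution exists for all $t\ge0$, with $\norm{\bm z(t)}\le r_z$ and $\norm{\tilde{\bm\theta}(t)}\le\alpha\norm{\tilde{\bm\theta}(0)}$. Moreover, for each $0<\sigma<\min(\mu,1/(4\overline\lambda))$ there is a constant $c_\sigma$, independent of the initial errors, such that
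\begin{equation}\label{eq:final}
\norm{\bm z(t)}+\norm{\tilde{\bm\theta}(t)}\le c_\sigma e^{-\sigma t}\big(\norm{\bm z(0)}+\norm{\tilde{\bm\theta}(0)}\big).
\end{equation}
\end{theorem}
{\sc Proof:} We have $\norm{\tilde{\bm\theta}_0}\le r_\theta$ because $\alpha\ge1$. Suppose that $\norm{\tilde{\bm\theta}_i}\le r_\theta$ for all $i<k$. Proposition~\ref{prop:z} gives $\norm{\bm z}\le r_z$ on $[0,t_k]$, so the first $k$ samples of $\bm v_1$ and $\bm\omega_1$ are bounded by $b$. Then \eqref{eq:alpha} gives $\norm{\tilde{\bm\theta}_k}\le r_\theta$. By induction, the solution is global and \eqref{eq:alpha} and \eqref{eq:V} always hold. Since $\sigma<\mu$, the former bounds $\norm{\tilde{\bm\theta}(t)}$ by a constant times $e^{-\sigma t}\norm{\tilde{\bm\theta}(0)}$. Since $2\sigma<1/(2\overline\lambda)$, integrating the latter yields \eqref{eq:final}. \hfill$\Box$

\medskip
The conditions obtained in \cite[eq.~(51) and the text following it]{Aghili22} are
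\[
\alpha\norm{\tilde{\bm\theta}(0)}\le\frac1{2\overline\lambda\big(\kappa_1+\gamma(\kappa_0+\kappa_2)\big)},
\qquad
\norm{\bm z(0)}\le\frac{\kappa_0}{\kappa_2\sqrt\gamma}.
\]
They are covered by the choice $r_z=\kappa_0/\kappa_2$. The parenthesis in \eqref{eq:radii} is then $\kappa_0+\kappa_1+\sqrt\gamma\kappa_2$, which is less than $\kappa_1+\gamma(\kappa_0+\kappa_2)$ because $\gamma>1$. (The matrix $\bm X$ cannot be scalar, since $\bm F+\bm F^T$ has a zero diagonal block.) No value of $\alpha$ is specified in \cite{Aghili22}. Any constant known to satisfy $\sup_t\norm{\tilde{\bm\theta}(t)}\le\alpha\norm{\tilde{\bm\theta}(0)}$ may replace ours, since Proposition~\ref{prop:z} then applies directly. For the same reason, \eqref{eq:V} gives $\bm z\to\bm0$ for any sequence of estimates that stays within $r_\theta$ of $\bm\theta$ and converges to it, whether or not \eqref{eq:pe} holds.

%------------------------------------------------------
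\section{Conclusions}
%------------------------------------------------------
The stability of Aghili's self-tuning cooperative controller was derived from two linear equations with a common Gram matrix and one invariant ellipsoid. For bounded commands, the tracking and parameter errors decay exponentially provided that $i)$ the angular velocity is persistently exciting and $ii)$ the initial parameter error is small enough for the given initial tracking error. The argument also supplies the bound on the estimation transient on which the original analysis relies. It is confined to the original setting of a rigid object, known dynamics, exact measurements, and motion away from singularities.

%------------------------------------------------------
\section*{Appendix A}
%------------------------------------------------------
We verify \eqref{eq:normal2}. Suppose inductively that $\bm P_{k-1}>0$. The last two lines of \eqref{eq:rls} give
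\[
\varrho\bm K_k=(\bm I-\bm K_k\bm W_k)\bm P_{k-1}\bm W_k^T=\varrho\bm P_k\bm W_k^T,
\qquad
\bm I-\bm K_k\bm W_k=\varrho\bm P_k\bm P_{k-1}^{-1}.
\]
Substituting the first identity into the second shows that $\bm P_k^{-1}=\varrho\bm P_{k-1}^{-1}+\bm W_k^T\bm W_k>0$. Hence $\varrho^{-k}\bm P_k^{-1}=\bm P_0^{-1}+\bm S_k$. By \eqref{eq:kin}, the first line of \eqref{eq:rls} says that $\tilde{\bm\rho}_k=(\bm I-\bm K_k\bm W_k)\tilde{\bm\rho}_{k-1}+\bm K_k\bm d_k$, that is,
\[
\bm P_k^{-1}\tilde{\bm\rho}_k=\varrho\bm P_{k-1}^{-1}\tilde{\bm\rho}_{k-1}+\bm W_k^T\bm d_k .
\]
Multiplying by $\varrho^{-k}$ and summing gives \eqref{eq:normal2}.

%------------------------------------------------------
\section*{Appendix B}
%------------------------------------------------------
The following remarks concern the excitation hypothesis.

\paragraph{A change of direction alone is not sufficient.}
Take $\hat{\bm\eta}_0=\bm\eta$, $\bm P_0=\bm I$ and an arbitrarily small $\tilde{\bm\rho}_0\ne\bm0$. Starting from a regular pose, prescribe the motion $\bm x(t)$ by
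\[
\bm v_2=\bm0,\qquad
\bm\omega_2(t)=\varepsilon e^{-\mu t}\big[\cos\tfrac{\pi t}{2h}\;\;\sin\tfrac{\pi t}{2h}\;\;0\big]^T .
\]
The total rotation is at most $\varepsilon/\mu$, so for small $0<\varepsilon\le1$ the motion stays near that pose. Consecutive samples of $\bm\omega_2$ are nonzero and orthogonal, yet $\norm{\bm S_k}\le\varrho/(1-\varrho)$. Proposition~\ref{prop:eta} gives $\bm d_k=\bm0$, so \eqref{eq:normal2} implies
\[
(1-\varrho)\norm{\tilde{\bm\rho}_0}\le\norm{\tilde{\bm\rho}_k}\le\norm{\tilde{\bm\rho}_0}
\qquad\mbox{for all }k .
\]
Thus the estimate does not converge to $\bm\rho$.

This motion does occur in closed loop. For small $\tilde{\bm\rho}_0$, the coefficient of $\bm a$ in
\[
\bar{\bm M}(\bm\theta)\ddot{\bm x}+\bar{\bm h}(\bm\theta)
=\bm N(\bm\theta)\bm N^+(\hat{\bm\theta})\big[\bar{\bm M}(\hat{\bm\theta})\bm a+\bar{\bm h}(\hat{\bm\theta})\big]
\]
is uniformly close to $\bar{\bm M}(\bm\theta)$. The equation therefore has a bounded, piecewise continuous solution $\bm a(t)$. Let $\bm e$ solve the stable equation $\ddot{\bm e}+\bm G_d\dot{\bm e}+\bm G_p\bm e=\ddot{\bm x}-\bm a$ with $\bm z(0)=\bm0$, and set $\bm x_d=\bm x-\bm e$. Then $\bm a=\ddot{\bm x}_d-\bm G\bm z$, so \eqref{eq:control} produces the prescribed motion. The bounds \eqref{eq:commands} hold uniformly as $\tilde{\bm\rho}_0\to\bm0$.

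\paragraph{Other sufficient conditions.}
Apart from the exponential rate, the proof of Theorem~\ref{thm:main} needs only a bound $s_k\le\bar s_k$ with $\bar s_k\to0$, and one may then take $\alpha=C\sup_k\bar s_k$. For example, $\beta$ in \eqref{eq:pe} may be replaced by the fading margin $\beta\nu^k$ with $\sqrt\varrho<\nu\le1$. In that case $m_k\ge\beta\nu^k\varrho^{p-k}$, and so $s_k=O(k\varrho^k\nu^{-2k})$. The case without forgetting, $\varrho=1$, is also covered: \eqref{eq:pe} gives $m_k\ge1+\beta\lfloor k/p\rfloor$, and so $s_k=O(k^{-1}\log k)$.

\paragraph{Orientation without an initial guess.}
If $\bm\Gamma_0=\bm0$, the first term of \eqref{eq:B} is absent. Two non-collinear samples make $\bm S_k>0$, and then $\hat{\bm\eta}_k=\pm\bm\eta$ exactly. This is the case treated in the proof of \cite[Proposition~1]{Aghili22}.

\end{document}
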